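# How large may the finite space be? Sample size thresholds for the null law of empirical Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sommerfeld and Munk identified the null limit law of the empirical Wasserstein distance $W_p$ on a fixed metric space with $N$ points. We ask how many observations make this law accurate for every metric. For $p=1$ and cell probabilities of comparable size, the Kolmogorov–Smirnov error is at most of order $N^{3/4}n^{-1/2}\log n$, with one or two samples. The resulting sample size $N^{3/2}$ is optimal up to logarithms. General norms need $N^2$ observations, and the gain comes from an identity that makes transport norms insensitive to the skewness of counts. For every $p>1$ and uniform cell probabilities there is a sharp transition at $n=N^3/(2\pi)$.

## 1 Introduction

The Wasserstein distance compares histograms in a way that respects the geometry of their bins. Sommerfeld and Munk (2018) made it available for testing by finding its limit law on an arbitrary finite metric space. Their theorem keeps the space fixed while the sample grows. Images and species tables, however, have many cells and only a moderate number of observations in each. Their simulations, on grids of up to 100 points, showed little dependence on the number of cells. This raises the question of how large the space may be before the limit law fails.

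**The statistic.** Let $(\mathcal X,d)$ be a metric space with $N\ge2$ points. For probability vectors $s,s'$ on $\mathcal X$, $W_p^p(s,s')$ is the least value of $\sum_{x,y}d(x,y)^p\pi_{xy}$ over their couplings $\pi$. Let $r$ be a probability vector with smallest entry $r_{\min}>0$. Let $\hat r_n,\hat s_m$ be the empirical measures of independent i.i.d. samples from $r$. We treat both designs together:

| | $\nu$ | statistic $T_p$ | least expected count $\lambda$ |
|---|---|---|---|
| one sample | $n$ | $\sqrt\nu\,W_p^p(\hat r_n,r)$ | $nr_{\min}$ |
| two samples | $nm/(n+m)$ | $\sqrt\nu\,W_p^p(\hat r_n,\hat s_m)$ | $(n\wedge m)r_{\min}$ |

**The null law.** Write $\langle u,h\rangle=\sum_xu_xh_x$, and let $G$ be centred Gaussian with covariance $\Sigma(r)=\operatorname{diag}(r)-rr^\top$. For fixed $(\mathcal X,d,r)$, Theorem 1 of Sommerfeld and Munk (2018) gives the weak limit of $T_p$ as
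$$T_p^\infty=\max_{u\in\Phi_p^*}\langle u,G\rangle,\qquad \Phi_p^*=\{u:u_x-u_y\le d(x,y)^p\text{ for all }x,y\}.$$
We measure the error by the Kolmogorov–Smirnov distance $\operatorname{KS}(T_p,T_p^\infty)$, which is unaffected by taking $p$-th roots.

### 1.1 Overview of main results

For this overview let $r$ be uniform.

**Order one.** The error is at most $CN^{3/4}n^{-1/2}\log(2+n/N)$ for every metric (Theorem 1). Thus $n\gg N^{3/2}\log^2N$ observations suffice, also when the critical value is estimated (Corollary 1). Conversely, $n\gg N^{3/2}$ is necessary (Theorem 2).

**Higher orders.** For $p>1$ the approximation is valid for all metrics above $n=N^3/(2\pi)$. Below this threshold the test can reject a true hypothesis with probability tending to one (Theorem 3).

**Proof strategy.** The statistic $T_1$ is a norm of a centred multinomial vector. When $n\ll N^2$, the skewness of the counts separates this vector from its Gaussian limit, and some norms detect the difference. Transport norms do not. They bend only along hyperplanes $\sum_{x\in A}h_x=0$, and this makes them solutions of
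$$\sum_xh_xD_x^2\|h\|=0,$$
where $D_x$ is the derivative for adding mass at $x$. To first order, the same operator describes the effect of skewness. For a nonlinear function of the norm one further term remains. We control it by rescaling the edges of the optimal transport plan.

### 1.2 Related work

**Empirical Wasserstein distances.** The limit theorem was extended to countable spaces by Tameling et al. (2019) and to a general setting by Hundrieser et al. (2024). These results concern a fixed space. Sadhu et al. (2021) give Berry–Esseen type bounds for the smoothed distance on Euclidean space. We know of no earlier determination of the sample size needed uniformly over finite metric spaces.

**Normal approximation in growing dimension.** Since $\{T_1\le t\}$ is a convex event, general theorems apply. For uniform $r$, Bentkus (2003) gives an error of order $N^{7/4}/\sqrt n$, and Fang and Koike (2024) give $N^{5/4}/\sqrt n$ up to a logarithm. The sharp inequality of Zhilova (2026, Theorem 1.1) gives $N/\sqrt n$. This order also appears in the multinomial comparisons of Ouimet (2021), who refined Carter (2002). All these bounds require $n\gg N^2$. Zhilova's simplex example shows that this cannot be improved over convex sets, and Theorem 2b) is a symmetric variant of that obstruction.

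**Borrowed tools.** Lemma 2 adapts Nazarov's (2003) approach to the Gaussian surface area bound of Ball (1993). Hiding a lattice by Gaussian noise, as in Lemma 3, is familiar from Micciancio and Regev (2007). Lemma 5 is the basis decomposition of linear programming (Walkup and Wets, 1969). Such cones also underlie the limit laws of Klatt et al. (2022).

**Organization of the paper.** Section 2 states the results and gives the main argument. Section 3 treats estimated critical values, and Section 4 discusses limitations. The remaining proofs are in the appendix.

## 2 Accuracy of the null law

### 2.1 Main results

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Put
$$\beta=\frac{N^{1/4}\log(2+\lambda)}{\sqrt\lambda}.$$

**Theorem 1.** *For every finite metric space, every $r$ and all sample sizes, with one or two samples,*
$$\operatorname{KS}(T_1,T_1^\infty)\le C\beta .$$

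**Theorem 2.** *Consider one sample from the uniform distribution, with $N\to\infty$ and $n=n(N)$.*

a) **(Transport norms)** *If $\sup_d\operatorname{KS}(T_1,T_1^\infty)\to0$, where $d$ ranges over all metrics, then $n/N^{3/2}\to\infty$.*

b) **(General norms)** *If $n/N\to\infty$ and $n/N^2\to0$, there are norms $\|\cdot\|_N$ with $\operatorname{KS}(\|\sqrt n(\hat r_n-r)\|_N,\|G\|_N)\to1$.*

**Theorem 3.** *Fix $p>1$. Consider one or two samples from the uniform distribution, with $N\to\infty$ and $\nu/N\to\infty$.*

a) **(Above the threshold)** *If $\liminf\nu/N^3>1/(2\pi)$, then $\sup_d\operatorname{KS}(T_p,T_p^\infty)\to0$.*

b) **(Below the threshold)** *If $\limsup\nu/N^3<1/(2\pi)$ and $\mathcal X$ is a star with unit edges, then $T_p$ exceeds every fixed quantile of $T_p^\infty$ with probability tending to one.*

The proof of Theorem 1 has three steps:

i) replace the multinomial law by a continuous one, and join this to the Gaussian law by a path;

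ii) express the derivative along the path through second order operators;

iii) show that these operators have little effect on functions of a transport norm.

### 2.2 A continuous version of the multinomial law

We may assume that $\beta$ is below a small absolute constant. Then $\lambda$ is large and $N\le\lambda^2$. With two samples, put $(a_1,a_2)=(\sqrt{\nu/n},-\sqrt{\nu/m})$. With one sample, add a dummy sample of size $m=n$ and put $(a_1,a_2)=(1,0)$. In both cases $a_1^2+a_2^2=1$. Set
$$(n_1,n_2)=(n,m),\qquad \varepsilon=\lambda^{-1/2},\qquad\kappa=r_{\min}^{-1/2},\qquad L=\log\lambda,$$
so that
$$N\le\kappa^2,\qquad \kappa/\sqrt{n_i}\le\varepsilon,\qquad N^{1/4}L\varepsilon\le\beta.\tag{1}$$

Give $\mathcal E=\{h\in\mathbb R^{\mathcal X}:\sum_xh_x=0\}$ the inner product $h\cdot h'=\sum_xh_xh'_x/r_x$, with norm $|\cdot|$. Then $G$ is standard Gaussian on $\mathcal E$. Gradients, Hessians and surface areas refer to this inner product. For $h=(h_1,h_2)\in\mathcal E^2$ write
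$$z_{ix}=h_{ix}/\sqrt{r_x},\qquad M=1+\max_{i,x}|z_{ix}|.$$
The data are $\hat h=(\sqrt n(\hat r_n-r),\sqrt m(\hat s_m-r))$.

For $\ell\ge2$ and $|z|\le\sqrt\ell/4$ define
$$R_\ell(z)=z^2/2+z\sqrt\ell\log\ell-\log\Gamma(\ell+\sqrt\ell z+1).$$
Extend $R_\ell$ to a $C^2$ function on $\mathbb R$ whose second derivative is constant on each remaining half-line. For $y\ge1$ the digamma function satisfies $\psi(y+1)=\log y+1/(2y)+O(y^{-2})$, $1/(y+1)<\psi'(y+1)<1/y$ and $|\psi''(y+1)|\le y^{-2}$. These give $R_\ell'(0)=-1/(2\sqrt\ell)+O(\ell^{-3/2})$ and $R_\ell''(z)=z/\sqrt\ell+O((1+z^2)/\ell)$ on $\mathbb R$, and then
$$|R_\ell''|\le\tfrac12,\qquad |R_\ell^{(k)}(z)|\le \frac{C(1+|z|)^{3-k}}{\sqrt\ell},\qquad \Big|R_\ell'(z)-\frac{z^2-1}{2\sqrt\ell}\Big|\le\frac{C(1+|z|)^3}{\ell}\tag{2}$$
for $k=1,2,3$ (almost everywhere if $k=3$).

Put $R_{ix}=R_{n_ir_x}(z_{ix})$ and $R=\sum_{i,x}R_{ix}$. For $0\le\theta\le1$ let $P_\theta$ be the law on $\mathcal E^2$ with density
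$$f_\theta\propto e^{-U_\theta},\qquad U_\theta=|h|^2/2-\theta R.$$
Then $P_0$ is standard Gaussian and $\frac12I\le\nabla^2U_\theta\le\frac32I$. On the box $B=\{|z_{ix}|\le\sqrt{n_ir_x}/4\text{ for all }i,x\}$, the probability mass function of $\hat h$ is proportional to $f_1$.

We use two standard facts (Brascamp and Lieb, 1976; Bakry and Émery, 1985). If $Z$ has density $e^{-V}$ with $\nabla^2V\ge I/v$, then
$$\operatorname{Var}g(Z)\le v\,\mathbb E|\nabla g(Z)|^2,\qquad \mathbb Ee^{b\cdot(Z-\mathbb EZ)}\le e^{v|b|^2/2}.\tag{3}$$
The next four lemmas do not involve the metric and are proved in the appendix. All bounds are uniform in $\theta$, and $K\subset\mathcal E^2$ is any closed convex set with nonempty interior.

**Lemma 1.** $\mathbb E_\theta M^6\le CL^3$ *and* $P_\theta(M>C\sqrt L)\le\lambda^{-10}$.

**Lemma 2.** *If $e^{-V}$ is a probability density on $\mathcal E^2$ with $V\in C^2$ and $0\le\nabla^2V\le2I$, then $\int_{\partial K}e^{-V}\le CN^{1/4}$.*

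**Lemma 3.** $|\mathbb P(\hat h\in K)-P_1(K)|\le C\beta$.

Let $D_x$ be the derivative on $\mathcal E$ in the direction $e_x-r$, where $e_x$ is the unit mass at $x$. Let $D_{ix}$ be the same derivative acting on $h_i$. For $i,j,k\in\{1,2\}$ define
$$Q_{ijk}=\frac1{f_\theta}\sum_xD_{jx}D_{kx}(h_{ix}f_\theta),\qquad H_{ijk}=\sum_x\frac{z_{ix}z_{jx}z_{kx}-\delta_{jk}z_{ix}-\delta_{ik}z_{jx}-\delta_{ij}z_{kx}}{\sqrt{r_x}}.$$
Note that $\mathbb E_\theta Q_{ijk}=0$ and that $H_{ijk}$ is symmetric in its indices.

**Lemma 4.** *The standard deviations under $P_\theta$ satisfy*
$$\operatorname{sd}\Big(R-\sum_i\frac{H_{iii}}{6\sqrt{n_i}}\Big)\le C\varepsilon^2\sqrt NL^{3/2},\qquad \operatorname{sd}(Q_{ijk}-H_{ijk})\le C\kappa\varepsilon\sqrt NL^{3/2}.$$

### 2.3 A cancellation for transport norms

For $\Delta\in\mathcal E$ let $\|\Delta\|=\max_{u\in\Phi_1^*}\langle u,\Delta\rangle$ and $\Delta(A)=\sum_{x\in A}\Delta_x$. By Kantorovich–Rubinstein duality, $W_1(s,s')=\|s-s'\|$, and $\|\Delta\|$ is the least cost of a coupling of $\Delta^+$ and $\Delta^-$. The hyperplanes $\{\Delta(A)=0\}$, for $\emptyset\ne A\subsetneq\mathcal X$, cut $\mathcal E$ into open *chambers*.

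**Lemma 5.** *There are finitely many disjoint cones*
$$\mathcal C_{\mathcal T}=\Big\{\sum_{xy\in\mathcal T}\pi_{xy}(e_x-e_y):\text{ all }\pi_{xy}>0\Big\}$$
*such that every chamber lies in one of them. Each $\mathcal T$ is a directed spanning tree of $\mathcal X$ in which every vertex has only outgoing or only incoming edges. On $\mathcal C_{\mathcal T}$ the norm equals the linear function $\sum\pi_{xy}d(x,y)$.*

*Proof.* For each $\Delta$ select the lexicographically smallest optimal coupling of $\Delta^+$ and $\Delta^-$. It is a vertex of the transportation polytope, so its support is a forest. If $\Delta$ lies in a chamber, this forest is a spanning tree $\mathcal T$.

Any other positive weights on $\mathcal T$ form the selected coupling of their own marginals, because the feasible directions at a coupling depend only on its support. This gives disjointness and the formula for the norm. Finally, $\pi_{xy}=\Delta(A)$, where $A$ is the component of $x$ after deleting the edge $xy$. Hence a chamber that meets $\mathcal C_{\mathcal T}$ is contained in it. ∎

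On each cone write $\|\Delta\|=\langle u,\Delta\rangle$, normalised by $\langle u,r\rangle=0$. Then $D_x\|\Delta\|=u_x$ there.

**Lemma 6.** *For smooth $\phi$, as an identity of measures on $\mathcal E$,*
$$\sum_x\Delta_xD_x^2\,\phi(\|\Delta\|)=\phi''(\|\Delta\|)\sum_x\Delta_xu_x^2 .$$

*Proof.* The norm is continuous, and linear on chambers. Its distributional second derivative in a direction $v$ is therefore $\sum_Av(A)^2\mu_A$, where the measure $\mu_A$ is carried by $\{\Delta(A)=0\}$ and does not depend on $v$. For $v=e_x-r$ we have $v(A)=1_A(x)-r(A)$. On $\{\Delta(A)=0\}$,
$$\sum_x\Delta_x\big(1_A(x)-r(A)\big)^2=(1-r(A))^2\Delta(A)+r(A)^2\Delta(\mathcal X\setminus A)=0.$$
Thus $\sum_x\Delta_xD_x^2\|\Delta\|=0$. The claim follows from $D_x^2\phi(\|\Delta\|)=\phi''(\|\Delta\|)u_x^2+\phi'(\|\Delta\|)D_x^2\|\Delta\|$. ∎

From now on let $\Delta=a_1h_1+a_2h_2$ and $F(h)=\|\Delta\|$. Then $T_1=F(\hat h)$, and under $P_0$ the function $F$ has the law of $T_1^\infty$. Almost everywhere,
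$$|\nabla F|^2=\sum_xr_xu_x^2\le\sigma^2,\qquad\text{where }\sigma^2=\max_{u\in\Phi_1^*}\operatorname{Var}\langle u,G\rangle.$$

**Lemma 7.** *Let $\phi$ be smooth, with $\phi'$ compactly supported, $\int|\phi'|\le1$ and $|\phi'|\le2\lambda^3/\sigma$. Then*
$$J=\mathbb E_\theta\Big[\phi''(F)\sum_x\Delta_xu_x^2\Big]\qquad\text{satisfies}\qquad|J|\le C\kappa LN^{1/4}.$$

*Proof.* Fix a cone and let $\Omega=\{h:\Delta\in\mathcal C_{\mathcal T}\}$. On $\Omega$ the vector $u$ is constant and nonzero. Each $h\in\Omega$ has a unique representation
$$h=\sum_{xy\in\mathcal T}\pi_{xy}b_{xy}+h',\qquad b_{xy}=\big(a_1(e_x-e_y),\,a_2(e_x-e_y)\big),\qquad a_1h_1'+a_2h_2'=0.$$
Put $w_{xy}=u_x+u_y$. Let $g_s$ multiply each $\pi_{xy}$ by $e^{sw_{xy}}$ and leave $h'$ fixed. This flow maps $\Omega$ onto itself, with Jacobian $e^{s\sum w_{xy}}$. Its vector field $\mathcal V=\sum\pi_{xy}w_{xy}b_{xy}$ satisfies
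$$\mathcal V\cdot\nabla F=\sum_{xy}\pi_{xy}(u_x^2-u_y^2)=\sum_x\Delta_xu_x^2.$$
Since $\mathcal V$ is tangent to the faces of $\Omega$, integration by parts produces no boundary term. Summing over the cones gives
$$J=2\kappa\,\mathbb E_\theta\big[\phi'(F)\,|\nabla F|\,\zeta\big],\qquad \zeta=\frac{\mathcal V\cdot\nabla U_\theta-\sum w_{xy}}{2\kappa|\nabla F|}.\tag{4}$$

We bound $\zeta$ by running the flow on $\Omega$ for times $\pm s$, where $s=1/(2\kappa|\nabla F|)$. As $|u_x|\le\kappa|\nabla F|$, we have $s|w_{xy}|\le1$. So $c_{xy}=e^{\pm sw_{xy}}-1$ satisfies $|c_{xy}|\le2s|w_{xy}|$ and $|c_{xy}\mp sw_{xy}|\le s^2w_{xy}^2$.

The weights $\pi$ of the edges at $x$ add up to $|\Delta_x|$, which is at most $2\kappa Mr_x$. This and the Cauchy–Schwarz inequality at each vertex give
$$\sum\pi_{xy}w_{xy}^2\le2\sum_x|\Delta_x|u_x^2\le4\kappa M|\nabla F|^2,\qquad |g_{\pm s}h-h|^2\le4\kappa M\sum\pi_{xy}c_{xy}^2 .$$
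Also $|b_{xy}\cdot\nabla U_\theta|\le C\kappa M$ by (2). Taylor's formula therefore yields
$$U_\theta(g_{\pm s}h)-U_\theta(h)\mp s\,\mathcal V\cdot\nabla U_\theta(h)\le C\kappa Ms^2\sum\pi_{xy}w_{xy}^2\le CM^2.$$
Consequently
$$\int_\Omega e^{\mp\zeta-CM^2}f_\theta\le\int_\Omega f_\theta(g_{\pm s}h)\,e^{\pm s\sum w_{xy}}\,dh=P_\theta(\Omega).$$
Summing over cones and signs, $\mathbb E_\theta e^{|\zeta|-CM^2}\le2$. With Lemma 1 this gives $\mathbb E_\theta\zeta^2\le CL^2$ and $P_\theta(|\zeta|>CL)\le3\lambda^{-10}$.

By Cauchy–Schwarz, the event $\{|\zeta|>CL\}$ contributes at most $C\lambda^3L\lambda^{-5}$ to the expectation in (4). By the coarea formula and Lemma 2, its complement contributes at most
$$CL\int_0^\infty|\phi'(t)|\Big(\int_{\{F=t\}}f_\theta\Big)dt\le CLN^{1/4}.\qquad∎$$

### 2.4 Proof of Theorem 1

Let $\phi$ decrease smoothly from $1$ to $0$ across an interval of length $\omega=\sigma\lambda^{-3}$, with $|\phi'|\le2/\omega$. Put $\Psi=\phi(F)$ and $\bar D_x=a_1D_{1x}+a_2D_{2x}$. As $\Psi$ depends only on $\Delta$, we have $D_{jx}D_{kx}\Psi=a_ja_k\bar D_x^2\Psi$. Integrating by parts twice,
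$$I_{ijk}:=\mathbb E_\theta[\Psi Q_{ijk}]=a_ja_kJ_i,\qquad\text{where } J_i=\sum_x\int h_{ix}f_\theta\,d(\bar D_x^2\Psi).$$
Lemma 6 says that $a_1J_1+a_2J_2=J$.

Put $\gamma=\kappa\varepsilon\sqrt NL^{3/2}$. By Lemma 4, $I_{ijk}=\operatorname{Cov}_\theta(\Psi,H_{ijk})+O(\gamma)$, so $I_{ijk}$ is symmetric in its indices up to $O(\gamma)$. Hence
$$I_{iii}=\sum_ja_ia_jI_{iji}=\sum_ja_ia_jI_{jii}+O(\gamma)=a_i^3J+O(\gamma).$$
Lemmas 4 and 7, together with (1), now give
$$\Big|\frac d{d\theta}\mathbb E_\theta\Psi\Big|=|\operatorname{Cov}_\theta(\Psi,R)|\le C\sum_i\frac{|J|+\gamma}{\sqrt{n_i}}+C\varepsilon^2\sqrt NL^{3/2}\le C(\beta+\beta^2).$$
Thus $|\mathbb E_1\Psi-\mathbb E_0\Psi|\le C\beta$.

It remains to remove the smoothing. Since $T_1^\infty\ge|\langle u,G\rangle|$ for every $u\in\Phi_1^*$, we have $\mathbb P(T_1^\infty\le t)\le t/\sigma$ for $t>0$. Comparing $G$ with $(1+\delta)G$ in total variation gives $\mathbb P(t<T_1^\infty\le(1+\delta)t)\le C\delta\sqrt N$ for $0<\delta\le1$. For an interval of length $\omega$, use the first bound if its left endpoint is below $\sigma/\lambda$, and the second otherwise. In both cases it has probability at most $C/\lambda$ under the law of $T_1^\infty$.

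Sandwiching $1_{(-\infty,t]}$ between two functions $\phi$, we obtain $|P_1(F\le t)-P_0(F\le t)|\le C\beta$. Lemma 3 with $K=\{F\le t\}$, $t>0$, completes the proof. ∎

## 3 Application: estimated critical values

In a two-sample test $r$ is unknown. Let $\bar r$ be the empirical measure of the pooled data. Let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of the null law computed with $\Sigma(\bar r)$.

**Corollary 1.** *Fix $\alpha\in(0,1)$. Along any sequence of spaces, distributions and sample sizes with $\beta\to0$, we have $\mathbb P(T_1>\hat c_\alpha)\to\alpha$.*

*Proof.* Write $\mathcal N_s=\mathcal N(0,\Sigma(s))$. We show that $\mathcal N_{\bar r}(K)-\mathcal N_r(K)\to0$ in probability for any deterministic sequence of Borel sets $K\subset\mathcal E$. Applied to balls of $\|\cdot\|$ with $\mathcal N_r$-measure $1-\alpha\pm\delta$, this traps $\hat c_\alpha$ between the corresponding quantiles of $T_1^\infty$. Theorem 1 and $\delta\downarrow0$ then give the claim.

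Let $\eta_x=\bar r_x/r_x-1$. Condition on $\max_x|\eta_x|\le L\varepsilon$, an event whose probability tends to one by Chernoff's bound. In the coordinates $h_x/\sqrt{r_x}$, the difference $A$ of the two covariance matrices is $\operatorname{diag}(\eta)$ plus a matrix of rank at most two and norm $O(L\varepsilon)$. Let primes denote independent copies. A Gaussian integral gives
$$1+\chi^2\big(\mathbb E\,\mathcal N_{\bar r}^{\otimes2},\mathcal N_r^{\otimes2}\big)=\mathbb E\det(I-AA')^{-1}=\mathbb E\exp\big(\langle\eta,\eta'\rangle+O(L^2\varepsilon^2+NL^4\varepsilon^4)\big).$$
Fix $\eta'$. Without the conditioning, $\langle\eta,\eta'\rangle$ is a sum of independent centred terms bounded by $2L\varepsilon^3$, with total variance at most $NL^2\varepsilon^4\to0$. Its exponential moment is therefore $1+o(1)$. The conditioning increases this by a factor of at most $1+o(1)$, so $\chi^2\to0$. Evaluating both measures on $K\times\mathcal E$ and on $K\times K$ shows that $\mathcal N_{\bar r}(K)-\mathcal N_r(K)\to0$ in $L^2$. ∎

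## 4 Discussion

**What remains open for $p=1$.** Theorems 1 and 2 determine the exponent $3/2$ but leave a factor $\log^2N$ in the sample size. We have not shown that the error bound itself is optimal above the threshold. The lower bound is proved only for one sample.

**Particular spaces.** Our thresholds describe the worst metric, and a given geometry such as a planar grid may need fewer observations. For $p>1$ the obstruction is congestion. The limit law allows unlimited mass to be relayed through a point, whereas a coupling can relay only as much as the point holds. This is a reason to prefer $p=1$ when the number of cells is large.

**The alternative.** Lemma 6 uses that all the hyperplanes along which the statistic bends pass through the population value. This fails for $W_1(\hat r_n,s)$ with $s\ne r$, and we make no claim about confidence intervals in that case.

## A Proofs

We abbreviate
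$$\rho_{ix}=R'_{ix}/\sqrt{r_x},\qquad\bar\rho_i=\sum_xr_x\rho_{ix},\qquad t_{ix}=\theta(\rho_{ix}-\bar\rho_i),$$
so that $D_{ix}U_\theta=h_{ix}/r_x-t_{ix}$.

### A.1 Proof of Lemma 1

By (3), a union bound and $N\le\lambda^2$, it suffices to show that $b(\theta)=\max_{i,x}|\mathbb E_\theta z_{ix}|\le1$. Put $\mu=\max_{i,x}\mathbb E_\theta(1+|z_{ix}|)^3$. By (3), $\mu\le C(1+b)^3$.

Integration by parts gives $\mathbb E_\theta[h_i\cdot\nabla_{h_i}U_\theta]=N-1$. So (2) implies $\mathbb E_\theta|h_i|^2=N-1+O(\varepsilon N\mu)$. By (2) and (1),
$$|\mathbb E_\theta\bar\rho_i|\le\frac{\big|\mathbb E_\theta|h_i|^2-N\big|+C\varepsilon N\mu}{2\sqrt{n_i}}\le C(\varepsilon+\varepsilon^2\sqrt N)\mu .$$
From $\mathbb E_\theta D_{ix}U_\theta=0$ we get $\mathbb E_\theta z_{ix}=\theta(\mathbb E_\theta R'_{ix}-\sqrt{r_x}\,\mathbb E_\theta\bar\rho_i)$. Hence $b\le C\beta(1+b)^3$, which excludes $b=1$ when $\beta$ is small. Since $b$ is continuous and $b(0)=0$, it stays below $1$. ∎

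### A.2 Proof of Lemma 2

Let $f=e^{-V}$ and $\Pi=\int_{\partial K}f$, and let $g$ be the outer normal derivative of $V$ on $\partial K$. The outer normal rays of a convex set are disjoint, and their parametrisation has Jacobian at least one. Hence
$$1\ge\int_{\partial K}f\int_0^\infty e^{-gs-s^2}ds\ge c\int_{\partial K}f\Big(\frac1{1+g^+}+g^-\Big).$$
By the divergence theorem, $\int_{\partial K}fg=\int_K(\operatorname{tr}\nabla^2V-|\nabla V|^2)f$. Integration by parts gives $\int|\nabla V|^2f=\int(\operatorname{tr}\nabla^2V)f\le4N$ and
$$\int(\operatorname{tr}\nabla^2V-|\nabla V|^2)^2f=\int\big(\|\nabla^2V\|_{\rm HS}^2+\nabla V\cdot\nabla^2V\,\nabla V\big)f\le CN.$$
Writing $g^+=g+g^-$, we obtain $\int_{\partial K}f(1+g^+)\le\Pi+C\sqrt N$. By Cauchy–Schwarz, $\Pi^2\le C(\Pi+\sqrt N)$. ∎

### A.3 Proof of Lemma 3

Order $\mathcal X$ as $x_1,\dots,x_N$. The cumulative counts $y_{ij}=\sum_{l\le j}(n_ir_{x_l}+\sqrt{n_i}h_{ix_l})$, $j<N$, are affine coordinates on $\mathcal E^2$. Let $X$ have mass proportional to $f_1$ on the points with integer coordinates, and let $Y\sim P_1$. Let $\xi$ be independent noise that adds i.i.d. $\mathcal N(0,L)$ variables to these coordinates. Its covariance operator on $\mathcal E^2$ satisfies $S\le\tau I$, with $\tau=4L\varepsilon^2$. For $Z\in\{X,Y\}$, let $q_Z$ denote both the law and the density of $Z+\xi$.

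**The noise hides the lattice.** Along a single coordinate $y$, the second derivative of $U_1$ lies in $[0,3/\lambda]$ and the third is $O(\lambda^{-2})$. Fix the other coordinates and $w\in\mathbb R$. Normalise $\exp(-U_1-(y-w)^2/(2L))$ to equal $1$ at its maximiser $y_0$. For some $v\in[L/2,L]$, this function differs from $e^{-(y-y_0)^2/(2v)}$ by at most
$$C\lambda^{-2}|y-y_0|^3e^{-(y-y_0)^2/(2L)}.$$
By Poisson summation, the Gaussian sums over $\mathbb Z$ to $\sqrt{2\pi v}\,(1+O(e^{-\pi^2L}))$. So the sum and the integral of our function have ratio $1+O(L^{3/2}\lambda^{-2})$. Replacing sums by integrals one coordinate at a time, and normalising, gives
$$\sup|\log(q_X/q_Y)|\le CNL^{3/2}\lambda^{-2}\le C\beta.\tag{5}$$

**Undoing the noise.** Write $q_Y=e^{-V}$. Prékopa's theorem gives $\nabla^2V\ge0$. Differentiating under the integral gives $\nabla^2V(w)\le\mathbb E[\nabla^2U_1(Y)\mid Y+\xi=w]\le2I$. Completing the square (Tweedie's formula),
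$$\mathbb E[e^{b\cdot Z}\mid Z+\xi=w]=e^{b\cdot w+b\cdot Sb/2}\,q_Z(w+Sb)/q_Z(w).$$
In particular, the conditional mean of $Y$ is $\Lambda(w)=w-S\nabla V(w)$. The conditional law of $Y$ satisfies (3) with $v=\tau$. By (5) we therefore have, for both choices of $Z$,
$$\mathbb E[e^{b\cdot(Z-\Lambda(w))}\mid Z+\xi=w]\le Ce^{\tau|b|^2/2}.\tag{6}$$

Since $\tau$ is small, $\Lambda$ is a diffeomorphism. The relative entropy of $q_Y\circ\Lambda^{-1}$ with respect to $q_Y$ is
$$\int\big(V\circ\Lambda-V-\log\det(I-S\nabla^2V)\big)q_Y\le\int\big(\operatorname{tr}(S\nabla^2V)-\nabla V\cdot S\nabla V+\tau^2|\nabla V|^2+CN\tau^2\big)q_Y.$$
The first two terms on the right cancel on integration by parts, so the entropy is at most $CN\tau^2$. By Pinsker's inequality the two laws are within $C\beta$ in total variation.

**Using convexity.** Put $t=\sqrt{\tau L}=2L\varepsilon$. Let $K^t$ be the closed $t$-neighbourhood of $K$, and let $K^{-t}$ be the set of points whose $t$-ball lies in $K$.

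If $\Lambda(w)\notin K^t$, a separating hyperplane and (6) give $\mathbb P(Z\in K\mid Z+\xi=w)\le C\varepsilon$. If $h\notin K$, a separating hyperplane gives $\mathbb P(h+\xi\in K^{-t})\le\varepsilon$. For both choices of $Z$ it follows that
$$q_Y(K^{-t})-C\beta\le\mathbb P(Z\in K)\le q_Y(K^t)+C\beta.$$
Lemma 2, applied to the parallel sets of $K$, gives $q_Y(K^t\setminus K^{-t})\le CtN^{1/4}\le C\beta$. Hence
$$|\mathbb P(X\in K)-P_1(K)|\le C\beta.\tag{7}$$

Finally, $X$ and $\hat h$ have the same law conditionally on lying in the box $B$. By Lemma 1 and (7) applied to $B$, we have $\mathbb P(X\notin B)\le C\beta$. Chernoff's bound gives $\mathbb P(\hat h\notin B)\le4Ne^{-c\lambda}\le C\beta$. So (7) also holds for $\hat h$. ∎

### A.4 Proof of Lemma 4

By (3) and Lemma 1, it suffices to bound each partial derivative $\partial=\partial/\partial z_{ly}$ of the two functions by $C\varepsilon^2M^3$ and $C\kappa\varepsilon M^3$, respectively. Any extension off $\mathcal E^2$ may be used for this. The first bound is immediate from (2).

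For the second, note that $D_{jx}h_{ix}=\delta_{ij}(1-r_x)$. Up to a term independent of $x$,
$$D_{jx}D_{kx}U_\theta=\delta_{jk}(r_x^{-1}-2)(1-\theta R''_{jx}).$$
Expanding $Q_{ijk}$ and using $\sum_xh_{lx}=0$ gives
$$\begin{aligned}Q_{ijk}-H_{ijk}=\sum_x\Big\{&\big[(1-r_x)\delta_{ij}-z_{ix}z_{jx}\big]t_{kx}+\big[(1-r_x)\delta_{ik}-z_{ix}z_{kx}\big]t_{jx}\\&+h_{ix}t_{jx}t_{kx}+\theta\delta_{jk}(1-2r_x)r_x^{-1/2}z_{ix}R''_{jx}\Big\}.\end{aligned}$$
By (2), the last term has partial derivatives at most $C\kappa\varepsilon M$. On $\mathcal E^2$,
$$\sum_xh_{ix}t_{jx}t_{kx}=\theta^2\sum_xz_{ix}\big(R'_{jx}\rho_{kx}-R'_{jx}\bar\rho_k-R'_{kx}\bar\rho_j\big).$$
So the other terms form a bounded number of sums $\sum_xg_x\rho_{lx}$ and $\sum_xg_x\bar\rho_l$. Here $g_x$ depends only on $(z_{1x},z_{2x})$, with $|g_x|\le CM^2$ and $|\partial g_x|\le CM$. By (2), and since $N/\sqrt{n_l}\le\kappa\varepsilon$,
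$$|\rho_{lx}|+|\bar\rho_l|\le C\kappa\varepsilon M^2,\qquad |\partial\rho_{lx}|+N|\partial\bar\rho_l|\le C\kappa\varepsilon M.$$
A given $\partial$ acts on $g_x$ and $\rho_{lx}$ for only one $x$. The product rule gives the required bound. ∎

### A.5 Proof of Theorem 2

a) Partition $\mathcal X$ into blocks, with distance $2$ between blocks and $0$ within them. This pseudometric is a limit of metrics, and KS is lower semicontinuous under weak convergence, so we may use it for a lower bound. Summing over the blocks $A$,
$$T_1=\sqrt n\sum_A|\hat r_n(A)-r(A)|,\qquad T_1^\infty=\sum_A|G(A)|.$$
Suppose that $n/N^{3/2}$ is bounded along a subsequence. We may assume that $\lambda=n/N$ is either bounded or tends to infinity.

If $\lambda$ is bounded, take two blocks, one of them a singleton. Then $T_1$ has an atom of mass at least $(1-1/N)^n\ge4^{-\lambda}$, whereas $T_1^\infty$ has none. So KS does not tend to zero.

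Now let $\lambda\to\infty$. For $Z\sim\operatorname{Bin}(n,q)$ and $k=\lfloor nq\rfloor+1$, de Moivre's formula (Diaconis and Zabell, 1991) states that $\mathbb E|Z-nq|=2k(1-q)\mathbb P(Z=k)$. If $q\to0$ and $v=nq(1-q)\to\infty$, Stirling's series turns this into
$$\mathbb E|Z-nq|=\sqrt{\frac{2v}\pi}\Big(1-\frac{B_2(\{nq\})+o(1)}{2v}\Big),\qquad B_2(a)=a^2-a+\tfrac16,$$
where braces denote the fractional part.

The zeros of $B_2$ are $(1\pm3^{-1/2})/2$, and doubling either of them modulo $1$ does not give a zero. So for every $\lambda$ there is $j\in\{1,2\}$ with $|B_2(\{j\lambda\})|\ge c$. Use blocks of size $j$, with at most one singleton left over. Then
$$|\mathbb ET_1-\mathbb ET_1^\infty|\ge\frac{cN}{\sqrt{n\lambda}}=\frac{cN^{3/2}}n,$$
which stays away from zero. Both variances are bounded, by the Efron–Stein and Gaussian Poincaré inequalities. With bounded variances, $\operatorname{KS}\to0$ would force the difference of the means to vanish. This proves a).

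b) Put $z_x=\sqrt Nh_x$ and $S_\pm(h)=\sum_x(1\pm z_x)^4$, and let $\mu=\mathbb ES_\pm(G)$. The set
$$K=\{h\in\mathcal E:\max(S_+,S_-)\le\mu+N/\sqrt\lambda\}$$
is a symmetric convex body, hence the unit ball of a norm.

At $h=\sqrt n(\hat r_n-r)$, each $z_x$ has the same mean and variance as in the Gaussian case. Its third cumulant is $(1+o(1))/\sqrt\lambda$ and its fourth is $O(1/\lambda)$. Hence $S_+$ has mean $\mu+(4+o(1))N/\sqrt\lambda$.

Under both laws $S_\pm$ have variance $O(N)$, by the same two inequalities as in a). Since $N/\sqrt\lambda\gg\sqrt N$, Chebyshev's inequality gives $\mathbb P(G\in K)\to1$ and $\mathbb P(\sqrt n(\hat r_n-r)\in K)\to0$. ∎

### A.6 Proof of Theorem 3

Let $(s,s')$ be $(\hat r_n,r)$ or $(\hat r_n,\hat s_m)$, and put $v=\frac12\sum_x|s_x-s'_x|$. The variables $\sqrt{\nu N}(s_x-s'_x)$ are identically distributed, asymptotically standard normal and bounded in $L^2$. By the Efron–Stein inequality, $\operatorname{Var}v\le C/\nu$. Therefore
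$$Nv=(1+o_P(1))\sqrt{N^3/(2\pi\nu)}.\tag{8}$$

a) Let $d_p(x,y)$ be the minimum of $\sum_ld(x_{l-1},x_l)^p$ over all chains from $x$ to $y$. This is a metric, and $\Phi_p^*$ is its set of 1-Lipschitz functions. So $T_p^\infty$ is the order one limit for $d_p$. We claim that
$$W_p^p(s,s')=W_1^{d_p}(s,s')\qquad\text{whenever } v\le\min_x(s_x\wedge s'_x).\tag{9}$$

The inequality $\ge$ holds because $d^p\ge d_p$. For the converse, take a $d_p$-optimal coupling of $(s-s')^+$ and $(s-s')^-$, and route it along minimising chains without repeated points. Each $x$ relays a mass $v_x\le v$. Use every step of every chain as a move, and leave the mass $s_x\wedge s'_x-v_x\ge0$ at $x$. This is a coupling of $s$ and $s'$ with $d^p$-cost $W_1^{d_p}(s,s')$, which proves (9).

By Chernoff's bound, $N\min_x(s_x\wedge s'_x)\to1$ in probability. By (8), the condition in (9) therefore holds with probability tending to one, and it does not involve $d$. Theorem 1, applied to $d_p$, proves a).

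b) Let $o$ be the centre of the star. In any coupling, a mass of at least $v-(s_o-s'_o)^+$ departs from the leaves, and the centre receives at most $s'_o$. So a mass of at least $v-s_o\vee s'_o$ travels between distinct leaves, at cost $2^p$ instead of $2$. Since $W_1(s,s')=2v-|s_o-s'_o|$,
$$W_p^p(s,s')\ge2v-|s_o-s'_o|+(2^p-2)(v-s_o\vee s'_o).$$
Both $Ns_o$ and $Ns'_o$ tend to $1$ in probability. By (8) and the hypothesis, there is $\delta>0$ such that $T_p\ge(1+\delta)\sqrt{2N/\pi}$ with probability tending to one. On the other hand, $d_p=d$ on the star, so
$$T_p^\infty=\sum_{x\ne o}|G_x|=(1+o_P(1))\sqrt{2N/\pi}.\qquad∎$$
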